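# On the Universality of Convolutional Networks of Bounded Order on Homogeneous Spaces of Compact Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

The equivariant linear maps between functions on homogeneous spaces of a compact group are known to be convolutions. This leaves open which homogeneous spaces the hidden layers need in order to approximate every equivariant operator. We call a network *of order $k$* if its neurons are indexed by the orbit of a generic $k$-tuple of points of the input space. For every compact Lie group and every connected homogeneous space, we determine the least universal order up to an absolute constant factor. In particular, order nine always suffices for the full isometry group, whereas for graphs the order must grow linearly. For spheres we find the exact threshold: order four is universal in every dimension, and order three is not. The same proof settles a question of Mendes and Radeschi in invariant theory for every number of vector variables.

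## 1 Introduction

Group convolutional networks carry weight sharing from images to spheres and other domains with symmetry. Kondor and Trivedi (2018) proved that when the activations of each layer are functions on a quotient $G/H_\ell$ of a compact group $G$, the equivariant linear maps between layers are exactly the convolutions

$$(f*\chi)(u)=\int_G \chi(v)\,f(uv^{-1})\,dv. \tag{1}$$

Their theorem fixes the form of a layer once the subgroups $H_\ell$ have been chosen. It does not say how to choose them. Hidden layers on $G$ itself give universal approximation (Ravanbakhsh, 2020; Kumagai and Sannai, 2020), but $G$ can be much larger than the input space $X$. The natural compromise is to index neurons by $k$-tuples of points of $X$. For graphs, no fixed $k$ is enough.

We show that connected spaces behave very differently. A network of small order may fail because it has more symmetry than intended. Up to a constant factor in the order, this is the only way it can fail.

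**Theorem 1 (informal).** *Let a compact Lie group $G$ act transitively on a connected manifold $X$, and let $j\ge2$ be least such that $G$ is determined by its orbits on $j$-tuples of points. Then the least order of a universal $G$-convolutional network lies between $j/2$ and $4j+1$.*

For the full isometry group $j=2$, so order nine suffices, whatever the space and its dimension. For $O(n)$ acting on the sphere, we prove that the exact threshold over all $n$ is four (Theorem 2).

The difficulty is that a few points cannot serve as a coordinate frame in high dimension, and a signal need not supply the missing directions. Our main technical result says that three generic vectors, together with the signal, determine all directions except those moved by a classical group of true symmetries. Its proof uses no classification of groups or representations.

We first set up the networks and state the algebraic results, then deduce the main theorems, and discuss examples in Section 6. The longer proofs are in the Appendix. The closest earlier work is that of Mendes and Radeschi (2020a,b) on algebras closed under the Laplacian. They generate invariants of $k$ vectors in a space $V$ from invariants of one vector when $k\ge\dim V$, or when the identity component of the group is a torus. We borrow their framework and their use of gradients to build isometries.

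## 2 Notation

Throughout, $G$ is a compact Lie group acting faithfully and transitively on a connected manifold $X=G/H$. It acts on functions by $(gf)(x)=f(g^{-1}x)$. Functions on a quotient $G/L$ are identified with right $L$-invariant functions on $G$.

For a Euclidean space $V$, we write $\mathbb R[V]$ for its polynomials, $\Delta$ for its Laplacian, and $P_U$ for the orthogonal projection onto a subspace $U$. The group $O(V)$ acts diagonally on $V^k$. The bracket $[\,\cdot\,]$ is $1$ if the enclosed statement is true and $0$ otherwise.

## 3 Universality in convolutional networks

### 3.1 Networks of order $k$

The stabilizers of an open dense set of points of $X^k$ are conjugate to one subgroup $H_k$, the principal stabilizer. Put $X_k=G/H_k$. For $O(n)$ acting on the sphere and $k\le n$, this is the manifold of orthonormal $k$-frames.

Fix a continuous function $\sigma:\mathbb R\to\mathbb R$ that is not a polynomial, such as the ReLU.

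**Definition 1.** A **$G$-CNN of order $k$** maps a signal $f_0\in C(X,\mathbb R^{d_0})$ through finitely many layers

$$f_\ell=\sigma(f_{\ell-1}*\chi_\ell+b_\ell)\in C(X_k,\mathbb R^{d_\ell}),$$

with $\sigma$ omitted in the last layer. The biases $b_\ell$ are constant. The filters are continuous matrix valued functions, on $H\backslash G/H_k$ in the first layer and on $H_k\backslash G/H_k$ afterwards.

**Definition 2.** Order $k$ is **universal** if, for every $d_0$ and every compact $G$-invariant set $\mathcal K\subset C(X,\mathbb R^{d_0})$, every continuous equivariant map $\mathcal K\to C(X_k)$ is a uniform limit of $G$-CNNs of order $k$.

This includes outputs on $X$ and invariant outputs, since $X$ and the point are quotients of $X_k$. No genericity is assumed of the signals.

### 3.2 Closure

**Definition 3.** For $j\ge2$, the group $G$ is **$j$-closed** if it contains every bijection of $X$ that maps each $G$-orbit in $X^j$ to itself.

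Such a bijection preserves every invariant distance. Hence the full isometry group of a Riemannian metric is $2$-closed.

## 4 Polynomial features and the Laplacian

Let $\mathcal F$ be any set of polynomials on $V$. Call a subspace $W$ **stable** if $\nabla p(W)\subset W$ for all $p\in\mathcal F$. The Hessians $\nabla^2p(w)$, $w\in W$, then preserve $W$ and $N=W^\perp$.

Let $R(W)$ be the algebra generated by $P_N$ and all the operators $\nabla^2p(w)P_N$. Let $\Gamma(W)$ be the group of orthogonal maps that fix $W$ pointwise and commute with $R(W)$. It is a product of orthogonal, unitary and symplectic groups. For a tuple $x$, let $W(x)$ be the smallest stable subspace containing its entries.

**Proposition 1 (three vectors).** *For all $x$ in an open dense subset of $V^3$, every $p\in\mathcal F$ is invariant under $\Gamma(W(x))$.*

To compare two signals, we follow their features simultaneously.

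**Definition 4.** A **pair algebra** on a Euclidean space $U$ is a unital subalgebra $\mathbb A\subset\mathbb R[U]\times\mathbb R[U]$ that contains $(|u|^2,|u|^2)$ and is closed under $(\Delta,\Delta)$. A polynomial $a$ is **shared** if $(a,a)\in\mathbb A$. Points $u,u'$ are **matched** if $a(u)=a'(u')$ for all $(a,a')\in\mathbb A$.

**Proposition 2 (rigidity).** *Let $k\ge4$, and let $\mathbb A$ be a pair algebra on $V^k$ in which all inner products $\langle x_i,x_l\rangle$ are shared. If $\xi,\xi'$ are matched, there is $g\in O(V)$ such that $g\xi=\xi'$, and such that $p'\circ g=p$ whenever $(p(x_1),p'(x_1))\in\mathbb A$.*

The bound on $k$ cannot be lowered. Let $J$ be the $27$-dimensional Albert algebra of Hermitian $3\times3$ octonion matrices, with automorphism group $F_4$.

**Proposition 3.** *There is a $\Delta$-closed algebra $\mathcal B$ of $F_4$-invariant polynomials on $J^3$ with the following properties. It contains every invariant that involves only two of the three arguments. Its elements take equal values on two orthonormal triples $(x_1,x_2,x_3)$ and $(x_1,x_2,x_3')$ lying in different $F_4$-orbits.*

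### 4.1 Relationship to convolution

Fix $\mathcal K$. A scalar output of a network of order $k$ is a $G$-invariant continuous function on $\mathcal K\times X_k$. Let $\mathcal N$ be the uniform closure of these functions.

**Lemma 1.** *The space $\mathcal N$ is a unital algebra. It contains every right $H_k$-invariant function of the form*

$$(f,g)\mapsto\sum_{i=1}^M\int_G b_i(f,gv)\,d\mu_i(v),$$

*where the $\mu_i$ are finite signed measures and each $b_i$ is an input channel or an element of $\mathcal N$.*

**Proof.** Smooth each measure with an approximate identity, and average it over the relevant subgroups on both sides. This gives admissible filters, and uniform continuity gives uniform convergence. Since a composition of convolutions is a convolution, the second assertion follows.

In particular, one more layer can approximate the identity. So if $a$ is a limit of outputs of depth $\ell$, then $\sigma(\lambda a+b)$ is a limit of outputs of depth $\ell+1$. The functions $\sigma(\lambda t+b)$ span a dense subspace of the continuous functions on any compact interval (Leshno et al., 1993). Hence $a$ and $a^2$ are also such limits. Outputs of equal depth can be added by running networks in parallel. ∎

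Suppose that a closed subgroup $S\le G$ acts orthogonally on a space $E$, and that $H_k$ is a principal stabilizer of $S$ on $E^m$. A **polynomial feature** is a continuous map $a$ from $\mathcal K\times G$ to polynomials of bounded degree on $E^m$ such that

$$a(f,gs)(\xi)=a(f,g)(s\xi)\qquad(s\in S).$$

It is **realizable** if $(f,g)\mapsto a(f,g)(\xi)$ belongs to $\mathcal N$ for every $\xi$ fixed by $H_k$.

**Lemma 2.** *The realizable features form an algebra that contains the $S$-invariant polynomials and is closed under $\Delta$.*

**Proof.** Only the last claim needs proof. Every $S$-orbit contains a point fixed by $H_k$. Given $d$, there are therefore finitely many such points $\xi_i$ whose orbits determine polynomials of degree at most $d$. Any linear functional of such a polynomial is an $L^2$ pairing with its restrictions to these orbits. Thus

$$(\Delta a(f,g))(\xi)=\sum_i\int_S\kappa_i(s)\,a(f,gs)(\xi_i)\,ds$$

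for continuous functions $\kappa_i$ independent of $(f,g)$. Now apply Lemma 1. ∎

## 5 Main result: the connection between order and universality

**Theorem 1.** *Let a compact Lie group $G$ act faithfully and transitively on a connected manifold $X$.*

*(a) If order $k$ is universal, then $G$ is $2k$-closed.*

*(b) If $G$ is $j$-closed, then order $4j+1$ is universal.*

**Theorem 2.** *For $O(n)$ acting on $S^{n-1}$, $n\ge2$, every order $k\ge4$ is universal. If $n\ge27$, no order $k\le3$ is universal.*

Part (a) of Theorem 1 adapts an argument of Maron et al. (2019) for finite groups.

**Proof of Theorem 1(a).** The bijections preserving all $G$-orbits in $X^{2k}$ form a compact group of isometries. Realize $X_k$ as an orbit in $X^k$. This group preserves $X_k$, the invariant measures, and all $G$-invariant kernels on $X_k\times X$ and $X_k\times X_k$. It therefore commutes with every network of order $k$.

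Suppose it contains some $\gamma\notin G$, and let $f$ be an injective signal. The orbits $Gf$ and $G\gamma f$ are disjoint. No network approximates, to within less than $1/2$, the operator equal to $0$ on the first and $1$ on the second. ∎

**Proof of Theorem 1(b).** Let $k=4j+1$. By the Stone–Weierstrass theorem, it suffices to show that $\mathcal N$ separates the $G$-orbits in $\mathcal K\times X_k$. So suppose that $\mathcal N$ does not separate $(f,eH_k)$ from $(f',eH_k)$. We must show that $f'\in H_kf$.

Choose an invariant Riemannian metric, and let $E$ be the tangent space at $o=eH$. The exponential map $\exp:E\to X$ is $H$-equivariant and is a diffeomorphism near $0$. Hence we may take $H_k$ to be the stabilizer in $H$ of a principal point $\xi\in E^{4j}$. Since $X$ is compact and connected, $\exp(B)=X$ for some closed ball $B$ about $0$.

Apply Lemma 2 with $S=H$, and write $E^{4j}=V^4$ with $V=E^j$. The pairs $(a(f,e),a(f',e))$, for realizable $a$, form a pair algebra. All $H$-invariant polynomials are shared, and $\xi$ is matched with itself. By Lemma 1, the moments

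$$v\mapsto\int_B f_i(g\exp w)\,\langle w,v\rangle^d\,dw \tag{2}$$

of the input channels $f_i$ are realizable features, where $v$ is the first component in $E^{4j}$.

Proposition 2 gives an orthogonal map of $V$ that fixes $\xi$, preserves all $H$-invariant polynomials on $E^j$, and relates the moments of $f$ to those of $f'$. It preserves the inner products between the $j$ components, so it commutes with all real $j\times j$ matrices acting on them. It is thus the diagonal action of some $\gamma_0\in O(E)$. It follows that $\gamma_0$ preserves each $H$-orbit in $E^j$. Since moments determine continuous functions,

$$f'(\exp\gamma_0w)=f(\exp w)\qquad(w\in B).$$

Define $\gamma(\exp w)=\exp\gamma_0w$. On any $j\ge2$ vectors, $\gamma_0$ agrees with an element of $H$. Hence $\gamma$ is a well defined bijection of $X$ that preserves each $G$-orbit in $X^j$, and so $\gamma\in G$. It fixes $o$, and its differential $\gamma_0$ fixes $\xi$. Therefore $\gamma\in H_k$ and $f'=\gamma f$. ∎

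**Proof of Theorem 2.** Let $k\ge4$. On the sphere no base point is needed. Apply Lemma 2 with $S=G=O(n)$, $E=V=\mathbb R^n$ and $m=k$, and replace (2) by $\int_{S^{n-1}}f_i(gw)\langle w,v\rangle^d\,dw$. If $\mathcal N$ does not separate $(f,eH_k)$ from $(f',eH_k)$, Proposition 2 directly gives $\gamma\in H_k$ with $f'=\gamma f$.

Now let $k\le3$ and $\mathbb R^n=J\oplus\mathbb R^{n-27}$. Take the triples of Proposition 3, and let $u,u'\in X_k$ be their last $k$ entries. Writing $v$ for the $J$-component of a point of the sphere, consider the signal $f$ with channels

$$\operatorname{tr}v,\qquad |v|^2,\qquad\det v,\qquad\langle x_i,v\rangle\quad(1\le i\le3-k).$$

A symmetry of $f$ acts on $J$ by an element of $F_4$ fixing $x_1,\dots,x_{3-k}$. So no symmetry of $f$ maps $u$ to $u'$. Choose $h\in C(X_k)$ invariant under these symmetries with $h(u)\ne h(u')$. Then $gf\mapsto gh$ is a continuous equivariant operator on $\mathcal K=Gf$.

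Fix the first $3-k$ arguments of the elements of $\mathcal B$ at $x_1,\dots,x_{3-k}$, and adjoin the inner products of the $\mathbb R^{n-27}$-components. This gives a $\Delta$-closed algebra $\mathcal B_k$ on $(\mathbb R^n)^k$. It contains all inner products and the channels of $f$, and does not separate $u$ from $u'$.

By Howe duality (Appendix A), $\mathcal B_k$ is preserved by integration against invariant polynomial kernels. These are dense among continuous invariant kernels. The uniform closure of $\mathcal B_k$ on $X_k$ is therefore preserved by convolutions, and by pointwise nonlinearities since it is a closed unital algebra. Every network output on $f$ thus takes equal values at $u$ and $u'$, and cannot approximate $h$. ∎

## 6 Examples and consequences

### 6.1 Spherical CNNs

Esteves et al. (2018) keep the activations on the sphere, while Cohen et al. (2018) lift them to the rotation group. In dimension $n$, the group has dimension $n(n-1)/2$. Theorem 2 replaces it by the manifold of $4$-frames, of dimension $4n-10$ for $n\ge4$. In the Fourier description of Kondor and Trivedi, only representations with an $O(n-4)$-fixed vector then occur, namely those whose Young diagrams have at most four rows.

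For comparison, Delle Rose et al. (2023) prove that the $(n-1)$-dimensional Weisfeiler–Leman test is complete for point clouds in $\mathbb R^n$. Their tuples range over the cloud, whereas ours range over the whole domain.

### 6.2 Other homogeneous spaces

Order nine is universal for the isometry group of every Grassmannian, Stiefel manifold and flag manifold with a connected underlying space and an invariant metric, and of every product of these. It is also universal for $U(n)$ on $S^{2n-1}$ and $Sp(n)$ on $S^{4n-1}$, which are $2$-closed. In contrast, $SO(n)$ has the same orbits as $O(n)$ on $(n-1)$-tuples of points of the sphere. Detecting orientation therefore requires order at least $n/2$.

### 6.3 Graph networks

Connectedness is essential. The symmetric group acting on ordered pairs of distinct vertices is $2$-closed. But networks indexed by $k$-tuples of such pairs are limited by a Weisfeiler–Leman test of dimension $O(k)$ (Geerts, 2020). By the examples of Cai, Fürer and Immerman (1992), universality then requires $k$ to be linear in the number of vertices.

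### 6.4 Invariants of several vectors

Iltyakov (1998) used the Laplacian to generate invariants of several vectors in simple algebras. Mendes and Radeschi (2020b) consider any compact $G\subset O(V)$ that is maximal among the groups with the same orbits in $V$. Their algebra $A^{(k)}$ of generalized polarizations is the smallest $\Delta$-closed algebra on $V^k$ containing the inner products and the invariants of the first vector. Their Question 1 asks whether $A^{(k)}=\mathbb R[V^k]^G$ for $k\ge2$.

**Corollary 1.** *The answer is yes for every $k\ge4$. It is no for $k=3$, with $G=F_4$, and for $k=2$, with $G=\mathrm{Spin}(8)$.*

**Proof.** For $k\ge4$, apply Proposition 2 to $\{(a,a):a\in A^{(k)}\}$. By maximality, the resulting $g$ lies in $G$. So $A^{(k)}$ separates orbits, and it is the full invariant algebra by the generation criterion in Appendix A.

For $k=3$ and $V=J$, we have $A^{(3)}\subset\mathcal B$, which does not separate orbits.

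For $k=2$, let $G$ be the stabilizer of $x_1$ in $F_4$. In Appendix D, $x_1$ is diagonal with distinct entries, so $G=\mathrm{Spin}(8)$. The elements of $\mathcal B_2$ (with $n=27$) that depend on one vector separate $G$-orbits in $J$, so they are all of $\mathbb R[J]^G$. Hence $A^{(2)}\subset\mathcal B_2$, which does not separate orbits in $J^2$. Both groups are maximal, being the full symmetry groups of sets of polynomials. ∎

## 7 Conclusions

On a connected homogeneous space, the order needed for universality is governed by the number of points needed to recognize the symmetry group, and not by the dimension. For isometry groups the best general order lies between four and nine, and for spheres it is four.

Our results give no bounds on depth or width. The lower bound in Theorem 2 uses outputs on $X_k$. We have not determined whether order two or three suffices for invariant outputs alone.

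# Appendix

## A Background from representation and invariant theory

**Principal orbits.** For a compact Lie group acting smoothly on a connected manifold, the stabilizers on an open dense set are conjugate, and every stabilizer contains one of them (Bredon, 1972).

**Matrix algebras.** A real algebra of operators closed under transposition is a sum of matrix algebras over $\mathbb R$, $\mathbb C$ and $\mathbb H$. Two transpose-preserving representations with equal traces are orthogonally equivalent. A smooth family of such algebras of constant dimension is locally conjugate to a constant family by smoothly varying orthogonal maps. This last fact follows by continuing matrix units with spectral projections and polar decompositions.

**First fundamental theorem.** If $R$ is such an algebra, unital on $N$, the invariants on $N^m$ of the group of orthogonal maps commuting with $R$ are generated by the forms $\langle\rho y_a,y_b\rangle$, $\rho\in R$. This is Weyl's theorem for the classical groups (Goodman and Wallach, 2009). Invariant polynomials of any compact group separate its orbits.

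**Howe duality.** The complex polynomials on $V^k$ decompose as $\bigoplus_\lambda V_\lambda\otimes L_\lambda$. The $V_\lambda$ are distinct irreducible $O(V)$-modules. The $L_\lambda$ are distinct irreducible modules of the Lie algebra $\mathfrak{sp}_{2k}$ generated by $\Delta$ and multiplication by the inner products (Howe, 1989). A subspace preserved by these operators has the form $\bigoplus U_\lambda\otimes L_\lambda$, so every $O(V)$-equivariant linear map preserves it.

**Generation criterion.** For a compact orthogonal group, a $\Delta$-closed algebra of invariants that contains $|x|^2$ and separates orbits is the whole invariant algebra (Mendes and Radeschi, 2020b, Theorem C).

## B Proof of Proposition 1

We reveal $x\in V^3$ in pieces. Each piece enlarges the stable subspace and its algebra, and a larger algebra cuts the unrevealed part of $x$ into more pieces. We show that this supply lasts until the third derivatives have been accounted for, and then deduce the symmetry.

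### B.1 Blocks and ranks

Let $W$ be stable, $N=W^\perp$ and $R=R(W)$. A **block** $\alpha$ is a simple summand of the complexification $R_{\mathbb C}$, with central projection $P_\alpha$. Complex conjugation gives an involution $\alpha\mapsto\bar\alpha$. A block is **quaternionic** if it comes from a matrix algebra over $\mathbb H$.

An orthogonal projection $\pi\in M_3(R)$ acts on $V^3$. Let $c(\alpha)=c(\bar\alpha)$ be its complex rank on $M_\alpha^3$, where $M_\alpha$ is the irreducible module of $\alpha$. Call $\pi$ **full** if all $c(\alpha)\ge1$. Its entries then generate $R$ as a two-sided ideal.

If $s\le c(\alpha)$, with $s$ even when $\alpha$ is quaternionic, there is a real projection $q\le\pi$ of rank $s$ in $\alpha$ and $\bar\alpha$, and zero elsewhere. Choosing it is called **spending $s$** on $\alpha$, and equally on $\bar\alpha$. Ranks in quaternionic blocks are always even.

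If $W\subset W'$ are stable, then $P_{N'}$ commutes with $R$, and $RP_{N'}\subset R'$. Write $m_\alpha(\alpha')$ for the multiplicity of $M_\alpha$ in $M_{\alpha'}$. If $\pi-q$ has ranks $c^-$, then $(\pi-q)P_{N'}$ has ranks

$$c'(\alpha')=\sum_\alpha m_\alpha(\alpha')\,c^-(\alpha). \tag{3}$$

### B.2 The construction

Start with $W_0=0$, $N_0=V$, $R_0=\mathbb RI$, $\pi_0=I_3$ and $q_0=\operatorname{diag}(1,0,0)$. At stage $t$, take $z_t\in q_tV^3$. Let $W_{t+1}$ be the smallest stable subspace containing the entries of $z_0,\dots,z_t$, and put

$$N_{t+1}=W_{t+1}^\perp,\qquad R_{t+1}=R(W_{t+1}),\qquad\pi_{t+1}=(\pi_t-q_t)P_{N_{t+1}}.$$

Choose $q_{t+1}\le\pi_{t+1}$ by the first applicable rule.

- **(A)** If a block has $c\ge3$, spend $c-2$ on one such block.
- **(B)** If a nonquaternionic block has $c=2$, spend $1$ on one such block.
- **(C)** Otherwise put $q_{t+1}=0$.

By (3), all $\pi_t$ and $\pi_t-q_t$ are full.

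We keep only generic histories $(z_0,\dots,z_t)$. Given a manifold of histories of length $t$, their extensions form a vector bundle. The spaces $W_{t+1}$, and then $R_{t+1}$, are spanned by smooth sections. So we can restrict to an open dense subset on which their dimensions are locally constant, $z_t\ne0$ unless $q_t=0$, and $q_{t+1}$ is chosen smoothly. Each nonzero $z_t$ enlarges $W_t$. Hence $q_T=0$ for $T=\dim V+1$.

The projections $q_t$ are mutually orthogonal. By induction on the length, the map

$$(z_0,\dots,z_{T-1},v)\mapsto x=v+\sum_tz_t,\qquad v\in\bigcap_t\ker q_t,$$

is a diffeomorphism onto an open dense set $\Omega_T\subset V^3$. Its inverse is computed successively by $z_t=q_tx$. All the data are thus smooth functions of $x\in\Omega_T$, independent of $v$. Induction also gives $W_t\subset W(x)$ and $(1-\pi_t)x\in W_t^3$.

### B.3 The cubic forms

Extend the inner product bilinearly to $V_{\mathbb C}$. Call a trilinear form on $N_{\mathbb C}$ **trivial** if it equals

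$$\langle\Lambda_1(n_1)n_2,n_3\rangle+\langle\Lambda_2(n_2)n_3,n_1\rangle+\langle\Lambda_3(n_3)n_1,n_2\rangle \tag{4}$$

for linear maps $\Lambda_i:N_{\mathbb C}\to R_{\mathbb C}$. Triviality survives applying an element of $R_{\mathbb C}$ in any slot, and restriction to a later stage.

A triple of blocks $(\alpha,\beta,\gamma)$ is **live** if $B(P_\alpha\cdot,P_\beta\cdot,P_\gamma\cdot)$ is nontrivial for some $B=D^3p(x_1)$, $p\in\mathcal F$.

Let $(\alpha',\beta',\gamma')$ be live at stage $t+1$, where $t\ge1$. Expanding in the blocks of stage $t$, we find a triple $(\alpha,\beta,\gamma)$ for which

$$B(P_\alpha P_{\alpha'}\cdot,\;P_\beta P_{\beta'}\cdot,\;P_\gamma P_{\gamma'}\cdot)$$

is nontrivial at stage $t+1$. Call it a **parent**. It is live, and each of its blocks occurs in the corresponding new block.

**Lemma 3.** *If $s$ is spent on the block $\alpha$ of a parent, then*

$$s+[\beta'=\bar\gamma']\;\le\sum_{\varepsilon\in\{\beta,\bar\gamma\}}m_\varepsilon(\beta')\,m_\varepsilon(\bar\gamma'). \tag{5}$$

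*The sum has only one term if $\beta=\bar\gamma$.*

**Proof.** Let $B_y$ be the operator with $\langle B_yn,n'\rangle=B(y,n,n')$, and put $S(y)=P_{\bar\gamma}B_yP_\beta$. By nontriviality, $P_{\bar\gamma'}S(y)P_{\beta'}\notin R'_{\mathbb C}$ for some $y\in P_\alpha N_{\mathbb C}$. We may take $y\in eN_{\mathbb C}$ for a minimal projection $e\le P_\alpha$.

An operator on an isotypic module that preserves every irreducible submodule belongs to the algebra. So there are irreducible $R'_{\mathbb C}$-submodules $M,\tilde M$ of types $\beta',\bar\gamma'$, orthogonal for the Hermitian product, with $P_{\tilde M}S(y)|_M\ne0$.

Write $q_tP_\alpha=\sum_{i=1}^sv_i^*v_i$, where the $v_i$ are rows over $R_{\mathbb C}$ with $v_iv_l^*=\delta_{il}e$. Vary $z=z_t$, keeping the earlier history fixed. Continue $M$ to a smooth family of submodules $M(z)$. The map $\iota(z)=P_{M(z)}|_M$ is $R_{\mathbb C}$-linear. Since $v_iz\in W'_{\mathbb C}$, the operator $S(v_iz)$ preserves $W'_{\mathbb C}$ and acts on $N'_{\mathbb C}$ as an element of $R'_{\mathbb C}$. Hence

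$$S(v_iz)\,\iota(z)=\iota(z)\,A_i(z)$$

for smoothly varying operators $A_i(z)$ on $M$.

Differentiate in the complex direction $\sum_i\tau_iv_i^*y$, and project onto $\tilde M$. With $Y=P_{\tilde M}\dot\iota$, we get

$$\tau_i\,P_{\tilde M}S(y)|_M=Y\,S(v_iz)|_M-S(v_iz)\,Y\qquad(1\le i\le s).$$

As $\tau$ ranges over $\mathbb C^s$, the tuples on the left fill a space of dimension $s$. The right side depends only on the $\beta$ and $\bar\gamma$ parts of the $R_{\mathbb C}$-linear map $Y:M\to\tilde M$. These parts range over a space whose dimension is the sum in (5). If $\beta'=\bar\gamma'$, an $R'_{\mathbb C}$-linear isomorphism gives a nonzero element of that space on which the right side vanishes. ∎

**Lemma 4.** *For $x\in\Omega_T$, $p\in\mathcal F$ and $w\in W_T$, the restriction of $D^3p(w)$ to $N_T$ is trivial.*

**Proof.** Call a triple **good** if, in some order, it satisfies one of the following.

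- **(G1)** All three ranks are at least $2$, and $c(\alpha)\ge3+[\beta=\bar\gamma]$.
- **(G2)** $c(\alpha)=1$, $c(\beta)\ge2$ and $c(\gamma)\ge4$.
- **(G3)** All three ranks equal $2$, no block is quaternionic, and no two are equal or conjugate.

In particular, any triple whose ranks are at least $1,2,4$ is good. We show by induction that all live triples are good.

*Stage 1.* Here $c(\alpha)=2\dim M_\alpha$, so (G1) holds unless all three modules are one-dimensional. A block of this kind is a joint eigenspace of real symmetric operators, so it is self-conjugate and nonquaternionic.

Let $n,n'$ be orthogonal real vectors in such an eigenspace. Continue $n$ smoothly as $x_1$ varies, differentiate $\nabla^2p(x_1)n=\lambda n$ in any direction $y$, and pair with $n'$. This gives $B(y,n,n')=0$. Thus $B(y,\cdot,\cdot)$ is scalar on the eigenspace, and a triple that repeats this block is not live. So (G3) holds.

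*Induction step.* Let $(\alpha',\beta',\gamma')$ be live, with a good parent $(\alpha,\beta,\gamma)$. We use the following consequence of (3) and (5):

> (∗) If $s\ge1+[\beta=\bar\gamma]$ is spent on $\alpha$, and $c^-(\beta),c^-(\gamma)\ge2$, then $c'(\beta')\ge4$ or $c'(\gamma')\ge4$.

Indeed, if $\beta\ne\bar\gamma$, one of $\beta',\bar\gamma'$ contains both $\beta$ and $\bar\gamma$. If $\beta=\bar\gamma$, one of them contains $\beta$ twice.

*Parent of type (G1).* Rule (A) applies, so all three ranks remain at least $2$. If $\alpha$ is spent on, use (∗). Otherwise $c'(\alpha')\ge c(\alpha)$, and the inequality in (G1) persists unless $\beta\ne\bar\gamma$ and $\beta'=\bar\gamma'$. In that case $c'(\beta')\ge4$.

*Parent of type (G2).* Rule (A) applies. If $\gamma$ is not spent on, the ranks remain at least $1,2,4$. Otherwise at least $2$ is spent on it, and $c'(\gamma')\ge2$. Note that $\alpha\ne\bar\beta$. Let $(a,b)$ and $(\tilde a,\tilde b)$ be the multiplicities of $(\alpha,\bar\beta)$ in $\alpha'$ and in $\bar\beta'$. Then $a,\tilde b\ge1$, and

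$$c'(\alpha')\ge a+2b,\qquad c'(\beta')\ge\tilde a+2\tilde b,\qquad a\tilde a+b\tilde b\ge2+[\alpha'=\bar\beta'].$$

If either of these ranks is at least $4$, the new triple is good. Otherwise $\tilde b=1$ and $b,\tilde a\le1$. This forces $\tilde a=1$ and $a+b\ge2$, so $c'(\beta')=3$ and $c'(\alpha')\ge2$. Also $\alpha'\ne\bar\beta'$, since otherwise $a=b=1$ would violate the last inequality.

If $\alpha'\ne\bar\gamma'$, then (G1) holds with $\beta'$ first. If $\alpha'=\bar\gamma'$, then $c'(\gamma')\ge1+2$, and (G1) holds with $\gamma'$ first.

*Parent of type (G3).* If one of its blocks is spent on, (∗) gives ranks at least $1,2,4$. Otherwise all ranks remain at least $2$. If two new blocks are equal or conjugate, their rank is at least $4$. If no two are, and some rank is at least $3$, then (G1) holds. In the remaining case (G3) holds. Indeed, each old block splits its part of $\pi_t$ into two nonzero real projections, both nonzero in the new block, which is impossible in a quaternionic block of rank $2$.

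At stage $T$ neither (A) nor (B) applies, so no triple is good. Hence $D^3p(x_1)$ is trivial on $N_T$.

Finally, $\hat x=\sum_tz_t$ lies in $\Omega_T\cap W_T^3$, has the same history as $x$, and has first entry $x_1$. For small $w\in W_T$, the point $\hat x+(w,0,0)$ also lies in $\Omega_T$. Its terminal subspace is contained in $W_T$ and has the same dimension, so it equals $W_T$. Thus $D^3p(x_1+w)$ is trivial on $N_T$. The trivial forms are a linear space and $D^3p$ is polynomial, so this extends to all of $W_T$. ∎

### B.4 Revealing the rest of $x$

Let $\Omega\subset\Omega_T$ be the set where $\dim W(x)$ is maximal and $\pi_Tx$ has a nonzero component in every block. It is open and dense, since $W(x)$ is spanned by polynomial functions of $x$ and $\pi_T$ is full.

**Lemma 5.** *Let $x\in\Omega$, $W=W(x)$ and $N=W^\perp$. Then every $D^3p(x_1)$ vanishes on $N\times N\times N$, and $R(W)=R_TP_N$.*

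**Proof.** The $R_T$-module $U=W\cap N_T$ contains the entries of $\pi_Tx$, so it is faithful. For $w\in W_T$, write $B=D^3p(w)$ on $N_T$ in the form (4), with real $\Lambda_i$. For $n\in N$ and $u,u'\in U$, stability of $W$ gives

$$0=B(n,u,u')=\langle\Lambda_1(n)u,u'\rangle.$$

So $\Lambda_1$ vanishes on $N$, and likewise $\Lambda_2$ and $\Lambda_3$. This proves the first claim. It also shows that, for $y\in N_T$,

$$P_NB_yP_N\in R_TP_N. \tag{6}$$

For $y\in W_T$, (6) holds by the definition of $R_T$. So it holds for all $y\in V$.

Now let $\tilde x$ vary near $x$ inside $W^3$. Then $W(\tilde x)=W$. The algebras $R_T(\tilde x)P_N$ have constant dimension, because the multiplicity of each block in $N$ is a continuous integer. They are spanned by $P_N$ and products of operators $\nabla^2p(w(\tilde x))P_N$, where $w$ is a smooth section of $W_T$. By (6), they contain the derivatives of these spanning sections, so they do not depend on $\tilde x$.

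Hence $R_TP_N$ contains $\nabla^2p(\tilde x_1)P_N$ for all $\tilde x_1$ in an open subset of $W$, and so for all $\tilde x_1\in W$. ∎

### B.5 From third derivatives to symmetry

This step is modelled on Cartan's passage from an infinitesimal condition to the symmetries of a symmetric space.

By continuity, $D^3p(x_1)$ vanishes on $W(x)^\perp$ whenever $\dim W(x)$ is maximal. Moving $x_1$ slightly inside $W=W(x)$ leaves $W$ unchanged. So for every such $x$,

$$D^3p(w)|_{N\times N\times N}=0\qquad(w\in W,\ p\in\mathcal F). \tag{7}$$

Let $\operatorname{Der}(W)$ be the space of linear maps $D:W\to N$ such that $D\nabla p(w)=\nabla^2p(w)Dw$ for all $w$ and $p$. The kernel of such a map is stable, so $D$ is determined by its values on $x_1,x_2,x_3$. Thus $\dim\operatorname{Der}(W)\le3\dim N$.

For small $y\in N^3$, the space $W(x+y)$ is the graph of a map $\phi_y:W\to N$ with $\phi_yx_i=y_i$. These spaces form a submanifold $Z$ of the Grassmannian, of dimension $3\dim N$. Consider a curve of graphs $\phi(\tau)$ in $Z$ with $\phi(0)=0$. Stability says

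$$P_N\nabla p(w+\phi w)=\phi\,P_W\nabla p(w+\phi w).$$

Taylor expansion and (7) give

$$\nabla^2p(w)\,\phi(\tau)w-\phi(\tau)\nabla p(w)=O(\tau^3).$$

So $\phi'(0)$ and $\phi''(0)$ lie in $\operatorname{Der}(W)$. Counting dimensions, $T_WZ=\operatorname{Der}(W)$. The Christoffel symbols of the graph chart vanish at its origin, so the second fundamental form of $Z$ vanishes at $W$. The same argument applies at every point of $Z$. Therefore $Z$ is totally geodesic.

Let $D^\sharp$ be the skew operator equal to $D$ on $W$ and to $-D^{\mathsf T}$ on $N$. For small $D\in\operatorname{Der}(W)$, the geodesic $e^{\tau D^\sharp}W$, $0\le\tau\le1$, consists of stable subspaces. For $w\in W$, the velocity of $e^{\tau D^\sharp}w$ is orthogonal to that subspace, while $\nabla p$ lies in it. Hence

$$p(e^{D^\sharp}w)=p(w).$$

If $\gamma\in\Gamma(W)$, then $\gamma D\in\operatorname{Der}(W)$ and $\gamma e^{D^\sharp}w=e^{(\gamma D)^\sharp}w$. So $p\circ\gamma=p$ at all points $e^{D^\sharp}w$. These fill a neighborhood of $x_1$, because $D\mapsto Dx_1$ maps onto $N$. Thus $p\circ\gamma=p$ everywhere. ∎

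## C Proof of Proposition 2

### C.1 Operations on pair algebras

We use four elementary facts about a pair algebra $\mathbb A$ with matched points $u,u'$.

1. *Contraction.* It is closed under $\langle\nabla a,\nabla b\rangle=\frac12(\Delta(ab)-a\Delta b-b\Delta a)$.
2. *Partial operations.* Let $P$ be an orthogonal projection with $|Pu|^2$ shared. Contraction with this form gives the Euler operator $E_P$ in the variable $Pu$, and $[\Delta,E_P]=2\Delta_P$. So we can take homogeneous parts, Laplacians and contractions in this variable alone.
3. *Freezing.* Fixing that variable at $Pu$ in the first component and at $Pu'$ in the second gives a pair algebra on $\ker P$. The remaining parts of $u,u'$ are matched in it.
4. *Uniqueness.* If $(0,h)\in\mathbb A$, then $h=0$. Indeed, for the part $h_d$ of degree $d$, the constant $\Delta^d(h_d^2)$ must vanish, and it is a positive multiple of the spherical mean of $h_d^2$.

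### C.2 Generic points

Write points of $V^k$ as $(x,y_4,\dots,y_k)$ with $x\in V^3$, and put $y=y_4$. Repeated contraction with $\langle x_1,y\rangle$ in the variable $x_1$ shows that $(p(y),p'(y))\in\mathbb A$ for every pair $(p,p')$ in the proposition. Let $\mathcal F$ be the set of their first components.

Let $x,x'$ be the first three entries of $\xi,\xi'$. Suppose for now that $x\in\Omega$, and use the data of Appendix B for $x$. To **rotate** by $g\in O(V)$ means to replace every $(a,a')$ by $(a,a'\circ g)$, and $\xi'$ by $g^{-1}\xi'$. We show that rotations achieve the following for each $t\le T$.

> $(\mathrm I_t)$ We have $(1-\pi_t)x=(1-\pi_t)x'$. Fixing this part of the variables gives a pair algebra $\mathbb A_t$ in $z\in\pi_tV^3$ and $y_4,\dots,y_k$. In it, $\langle w,y\rangle$ is shared for $w\in W_t$, and $\langle Sy,y\rangle$ is shared for $S$ in a set of symmetric generators of $R_t$.

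In this appendix $z_1,z_2,z_3$ denote the entries of the variable $z$. Statement $(\mathrm I_0)$ is given.

Assume $(\mathrm I_t)$. Taking homogeneous parts, $\langle z_i,y\rangle$ is shared. Repeated contraction in $y$ shows that $\langle\rho z_i,y_a\rangle$ and $\langle\rho z_i,z_l\rangle$ are shared for all $\rho\in R_t$. Contraction in $z$ then gives $\langle\rho(\pi_t)_{il}\tilde\rho\,y_a,y_b\rangle$ for $\rho,\tilde\rho\in R_t$. Since $\pi_t$ is full,

$$\langle\rho y_a,y_b\rangle\ \text{ is shared for all }\rho\in R_t. \tag{8}$$

Also $|qz|^2$ is shared for every projection $q\le\pi_t$ in $M_3(R_t)$.

**Lemma 6.** *Let $\mathbb B$ be obtained from $\mathbb A_t$ by freezing $qz$. Let $W^+$ be the smallest stable subspace containing $W_t$ and the entries of $qx$. After a rotation preserving $(\mathrm I_t)$, we have $qx=qx'$, and $\langle w,y\rangle$ is shared in $\mathbb B$ for all $w\in W^+$. If $\pi_t-q$ is full, we can also arrange that $\langle\nabla^2p(w)y,y\rangle$ is shared for all $w\in W^+$ and $p\in\mathcal F$.*

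**Proof.** Let $\mathcal W$ be the space of pairs $(w,w')$ with $(\langle w,y\rangle,\langle w',y\rangle)\in\mathbb B$. Contraction gives $|w|=|w'|$, so $\mathcal W$ is the graph of a linear isometry $U\to U'$. It contains $(w,w)$ for $w\in W_t$, and the pairs $((qx)_i,(qx')_i)$.

Let $\mathcal S$ be the space of pairs of symmetric operators whose quadratic forms in $y$ give an element of $\mathbb B$, and let $\mathcal R$ be the algebra it generates. Then $\mathcal R$ contains $(\rho,\rho)$ for $\rho\in R_t$, and it preserves $\mathcal W$ by contraction.

Contraction with an element of $\mathcal W$ is a directional derivative. By Taylor's formula, $(p(y+w),p'(y+w'))\in\mathbb B$. Its linear and quadratic parts give

$$(\nabla p(w),\nabla p'(w'))\in\mathcal W,\qquad(\nabla^2p(w),\nabla^2p'(w'))\in\mathcal S.$$

So $U$ is stable and contains $W^+$. The isometry $U\to U'$ is $R_t$-linear. The orthogonal complements have equal multiplicities, so it extends to some $g\in O(V)$ commuting with $R_t$. This $g$ fixes $W_t$. Rotating by it preserves $(\mathrm I_t)$ and proves the first claim.

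Now suppose that $\pi_t-q$ is full. For $(\rho,\rho')\in\mathcal R$, repeated contraction in $y$ gives $(\langle\rho z_i,y\rangle,\langle\rho'z_i,y\rangle)\in\mathbb B$. Contracting two such pairs in $z$ and applying $\Delta_y$ yields

$$\operatorname{tr}\big(\rho\,\rho_1(\pi_t-q)_{il}\,\rho_2\big)=\operatorname{tr}\big(\rho'\rho_1(\pi_t-q)_{il}\,\rho_2\big)\qquad(\rho_1,\rho_2\in R_t).$$

By fullness, $\operatorname{tr}(\rho P_{N_t})=\operatorname{tr}(\rho'P_{N_t})$.

The pair $(P_{U^\perp},P_{U'^\perp})$ lies in $\mathcal S$, and both complements lie in $N_t$. Hence the representations of $\mathcal R$ on $U^\perp$ and $U'^\perp$ have equal traces. We can therefore choose the extension $g$ so that $g\rho=\rho'g$ for all $(\rho,\rho')\in\mathcal R$. This matches the Hessians. ∎

Apply the lemma with $q=q_t$, so that $W^+=W_{t+1}$. Subtracting products of linear forms shows that the quadratic forms of the generators of $R_{t+1}$ are shared. So are the linear forms $\langle w,z_i\rangle$ for $w\in W_{t+1}$. The $W_{t+1}$-components of the remaining parts of $x$ and $x'$ therefore agree and can be frozen. This proves $(\mathrm I_{t+1})$.

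At stage $T$, apply the first claim of the lemma with $q=\pi_T$. Now $x=x'$ and $W^+=W=W(x)$. By (8) and Lemma 5, the resulting algebra $\mathbb B$ shares

$$\langle w,y_a\rangle\quad(w\in W),\qquad\langle\rho y_a,y_b\rangle\quad(\rho\in R(W)).$$

By the first fundamental theorem, it shares every $\Gamma(W)$-invariant polynomial. By Proposition 1, as proved for $x\in\Omega$, this includes each $p(y)$. Since also $(p(y),p'(y))\in\mathbb B$, uniqueness gives $p=p'$.

Finally, the remaining entries of $\xi$ and $\xi'$ lie in one $\Gamma(W)$-orbit. A last rotation by an element of $\Gamma(W)$ makes $\xi=\xi'$ and keeps $p=p'$. This proves the proposition when $x\in\Omega$.

### C.3 Arbitrary points

Let $\xi,\xi'$ be any matched points, and let $B_\epsilon,B'_\epsilon$ be the closed balls of radius $\epsilon$ about them. The mean of a polynomial $a$ over $B_\epsilon$ is $\sum_mc_m\epsilon^{2m}\Delta^ma(\xi)$, with constants depending only on the dimension. So for $(h,h')\in\mathbb A$, all powers of $h$ and $h'$ have equal means over the two balls. Their distributions coincide, and hence $h(B_\epsilon)=h'(B'_\epsilon)$.

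Choose $\eta\in B_\epsilon$ whose first three entries lie in $\Omega$. For finitely many $(a_i,a_i')\in\mathbb A$, apply the preceding observation to

$$h=\sum_i(a_i-a_i(\eta))^2,\qquad h'=\sum_i(a_i'-a_i(\eta))^2.$$

It shows that $h'$ vanishes somewhere in $B'_\epsilon$. By compactness, some $\eta'\in B'_\epsilon$ is matched with $\eta$.

Section C.2 gives $g_\epsilon$ with $g_\epsilon\eta=\eta'$ and $p'\circ g_\epsilon=p$ for all the pairs $(p,p')$. Any limit point of $g_\epsilon$ as $\epsilon\to0$ is the required $g$. ∎

## D Proof of Proposition 3

We use the following standard facts (Yokota, 2009, Chapters 1 and 2).

- An element of $J$ with diagonal $(\lambda_1,\lambda_2,\lambda_3)$ and off-diagonal entries $(a,b,c)$ has
$$\det=\lambda_1\lambda_2\lambda_3-\lambda_1|a|^2-\lambda_2|b|^2-\lambda_3|c|^2+2\operatorname{Re}(abc).$$
The group $F_4$ consists of the orthogonal maps preserving $\operatorname{tr}$ and $\det$.
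- The group $G_2=\operatorname{Aut}(\mathbb O)$ acts entrywise on $J$, and transitively on unit imaginary octonions.
- In the decomposition $\mathbb O=\mathbb C\oplus\mathbb C^3$, the $\mathbb C$-part of a product of two elements of $\mathbb C^3$ is minus their Hermitian product. The real part of a product of three is $\operatorname{Re}\det$, up to a fixed sign.
- Let $J_0\subset J$ be the complex Hermitian matrices. The subgroup of $F_4$ fixing $J_0$ pointwise is the group $SU(3)\subset G_2$ acting on $\mathbb C^3$. Conjugation of $J_0$ by any special unitary matrix extends to an element of $F_4$.

Write an element of $J$ as $(A,Y)$, where $A\in J_0$ and the columns of $Y\in\mathbb C^{3\times3}$ are the $\mathbb C^3$-parts of $a,b,c$. Call $(A,Y)$ and $(A,Y')$ **twins** if

$$Y^*Y=Y'^*Y',\qquad\operatorname{Re}\det Y=\operatorname{Re}\det Y'.$$

Equivalently, $\det(\tilde A,Y)=\det(\tilde A,Y')$ for all $\tilde A\in J_0$. So automorphisms preserving $J_0$ preserve twins.

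Let $\mathcal B$ be the algebra of $F_4$-invariant polynomials $h$ such that

$$h(x_1,x_2,x_3)=h(x_1,x_2,x_3')\quad\text{whenever }x_1,x_2\in J_0\text{ and }x_3,x_3'\text{ are twins}. \tag{9}$$

It contains every invariant of $(x_1,x_2)$.

**Lemma 7.** *The algebra $\mathcal B$ is closed under the Laplacian in $x_3$.*

**Proof.** Fix $x_1,x_2\in J_0$. An $F_4$-invariant is then an $SU(3)$-invariant of $(A,Y)$. By Weyl's theorem for $SU(3)$, it has the form $h_0+h_1\operatorname{Im}\det Y$, where $h_0,h_1$ lie in the algebra $\mathcal C$ generated by $A$, $Y^*Y$ and $\operatorname{Re}\det Y$. Multiplying $Y$ by a suitable unit scalar gives a twin with conjugate determinant. So (9) says exactly that the polynomial lies in $\mathcal C$.

To see that $\mathcal C$ is $\Delta$-closed, it suffices to check Laplacians and contractions of its generators. The function $\operatorname{Re}\det Y$ is harmonic. Its squared gradient is $U(3)$-invariant, as are contractions between entries of $Y^*Y$, so these are polynomials in $Y^*Y$. For Hermitian $S$, its contraction with $\operatorname{tr}(SY^*Y)$ is a multiple of its derivative along $YS$, which is $\operatorname{tr}(S)\operatorname{Re}\det Y$. ∎

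**Lemma 8.** *The algebra $\mathcal B$ is closed under permutations of the three arguments.*

**Proof.** Exchanging $x_1$ and $x_2$ clearly preserves it. We treat the exchange of $x_2$ and $x_3$.

By unitary conjugation, it suffices to test (9) for diagonal $x_1$. Let $\mathsf T\subset F_4$ consist of the extensions of conjugations by diagonal special unitary matrices. Both $\mathsf T$ and $G_2$ fix diagonal matrices and act on each off-diagonal position separately. Consider the class of continuous functions of $(x_1,x_2,x_3)$, with $x_1$ diagonal, that are invariant under these two groups and satisfy (9).

Exchanging the diagonals of $x_2$ and $x_3$ preserves this class. It remains to show the same for exchanging one off-diagonal entry. By cyclic symmetry we may take the entry $c$. This exchange commutes with both groups, so only (9) needs checking.

Let $x_2\in J_0$, and let $x_3,x_3'$ be twins. Using $\mathsf T$, assume that $a_2,b_2$ are real. By continuity, assume that $c_3$ is not real. The quadruples

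$$(c_2,a_3,b_3,c_3),\qquad(c_2,a_3',b_3',c_3')$$

have equal real parts for all corresponding products of at most three entries. In particular, there are $g,g'\in G_2$ with $gc_3=g'c_3'\in\mathbb C\setminus\mathbb R$.

Exchange the $c$-entries in both triples, and apply $g$ to the first triple and $g'$ to the second. The second arguments become the same element of $J_0$. The third arguments have off-diagonal entries $(ga_3,gb_3,gc_2)$ and $(g'a_3',g'b_3',g'c_2)$.

Since $1$ and $gc_3$ span $\mathbb C$, the equalities of real parts show successively that their $\mathbb C$-parts, their Hermitian products and their values of $\operatorname{Re}\det$ agree. So the third arguments are twins, and (9) applies. ∎

By these two lemmas, $\mathcal B$ is $\Delta$-closed and contains all invariants of any two arguments.

Take $x_1=\operatorname{diag}(1,2,3)$, and let $x_2$ have zero diagonal and off-diagonal entries $(1,1,i)$. Put $x_3=(0,Y)$ and $x_3'=(0,\bar Y)$, where $Y=\operatorname{diag}(1,1,i)$. These are twins, and both triples are orthogonal, so we may normalize them.

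The element $x_1$ generates the diagonal idempotents. These isolate the entries of $x_2$, which then generate $J_0$. An automorphism fixing $x_1$ and $x_2$ therefore lies in $SU(3)$ and preserves $\det Y$. Since $\det Y\ne\det\bar Y$, the two triples lie in different orbits. ∎
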